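# How Many Fair Buckets Does a Dataset Admit? Thresholds for the Existence and Price of ε-biased Binning

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-biased binning cuts a numerical attribute into intervals whose group ratios are all within $\varepsilon$ of the overall ratios. Such a binning may not exist, and when it does, its buckets may be very unequal. Both effects have been observed in experiments. We determine when they occur in a sample of $n$ tuples from $\ell$ groups.

The central limit theorem suggests that at most about $n\varepsilon^2$ fair buckets are possible. We prove that, for almost all group proportions, this is correct if and only if $\ell\ge8$. For two groups the maximum is $\Theta(n\varepsilon^{4/3})$. For four, five, six and seven groups it exceeds $n\varepsilon^2$ by factors of order $\Lambda^{\log_2 3}$, $\Lambda$, $\sqrt\Lambda$ and $2^{\log^*\Lambda}$, where $\Lambda=\log_2(1/\varepsilon)$. For three groups the factor is $\Lambda^{(1/2+o(1))\log_2\Lambda}$. We also settle the case of rational proportions.

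The price of fairness behaves differently. For every $\ell$, it moves from almost zero to almost its maximum as the number of buckets passes the scale $n\varepsilon^2$. Our impossibility results allow the group distributions to differ substantially, and they are matched whenever the population is close to fair.

## 1 Introduction

Numerical attributes are often replaced by buckets before a dataset is shared. If the demographic composition varies between buckets, the shared attribute becomes a proxy for group membership. Asudeh, Asoodeh, Asoodeh and Asudeh [1] therefore introduced *$\varepsilon$-biased binning*, and proposed algorithms that search for such a binning with $k$ buckets of similar size.

Their experiments measure how often the problem is infeasible, and how far the buckets are from equal size (the *price of fairness*). The price has a sharp knee as a function of $\varepsilon$, and both quantities depend on the number of groups. They explain the effect of bucket size informally, by the central limit theorem. To our knowledge, no theorem says when a solution exists or what it must cost.

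> **Example 1.** A data portal wants to publish income in $k$ buckets with bias at most $\varepsilon$. Suppose that income is independent of group membership. A fixed bucket of $s$ tuples still has bias of order $1/\sqrt s$, which suggests the limit $k\approx n\varepsilon^2$. However, the portal chooses its boundaries after seeing the data, among $\binom{n-1}{k-1}$ possibilities. How much can the best choice gain?

We show that the largest feasible $k$ has order $n\varepsilon^2F$, with $F$ given in Table 1 (Theorem 1). We also show that any binning with far more than $n\varepsilon^2$ buckets pays almost the maximum price, whichever algorithm produces it (Theorem 2).

**Table 1: The factor $F$.** Here $\Lambda=\log(1/\varepsilon)$, logarithms have base 2, and $\log^*$ is the iterated logarithm.

| Groups $\ell$ | Generic proportions | Rational proportions |
|---|---|---|
| 2 | $\varepsilon^{-2/3}$ | $\varepsilon^{-1}$ |
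| 3 | $\Lambda^{\frac12\log\Lambda+O(\log\log\Lambda)}$ | $\Lambda^{\frac12\log\Lambda+O(\log\log\Lambda)}$ |
| 4 | $\Lambda^{\log 3}$ | $\Lambda^{\log 6}$ |
| 5 | $\Lambda$ | $\Lambda^2$ |
| 6 | $\Lambda^{1/2}$ | $\Lambda^{3/2}$ |
| 7 | $2^{\log^*\Lambda}$ | $\Lambda\,2^{\log^*\Lambda}$ |
| $\ge 8$ | $1$ | $\Lambda$ |

The sorted data define a random walk in dimension $d=\ell-1$, and fair boundaries form a set of times on which this walk is Lipschitz. Two times at distance $\tau$ are compatible if the walk returns to within about $\varepsilon\tau$ of its position. Leaving a ball of that radius takes about $(\varepsilon\tau)^2$ steps, so each near-return opens smaller copies of the same problem. The dimension determines how many copies can be opened, and how often. The main difficulty is to show that no other arrangement of boundaries does better. For $d\ge3$, we derive this from a single inequality on the gaps between boundaries (Lemma 6).

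## 2 Preliminary

### 2.1 Data Model

Fix $\ell\ge2$, a probability vector $p\in\mathbb R^\ell$, and $p_*>0$. The dataset consists of $n$ independent tuples from a population, which may depend on $n$. The attribute $x$ has a continuous distribution. Given $x$, the group has distribution $\pi(x)$, whose entries are at least $p_*$ and whose mean is $p$. All norms are maximum norms.

We let $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, and *whp* means with probability tending to one. Positive constants $c,C$ depend only on $\ell,p,p_*$ and may change from line to line.

**Definition 1.** The population is *regular* if the real line can be cut into at most $n\varepsilon^2$ intervals, within each of which $\|\pi(x)-\pi(x')\|\le\varepsilon$. It is *near-fair* if $\|\pi(x)-p\|\le\varepsilon/2$ for all $x$.

Near-fair populations are regular, and they include those in which attribute and group are independent. Any fixed population with $\pi$ of bounded variation is regular once $n\varepsilon^3$ is large.

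We call $p$ *rational* if all its entries are rational. We call it *generic* if $\operatorname{dist}(tp_1,\mathbb Z)\ge ct^{-3/2}$ for some $c>0$ and all integers $t\ge1$. Almost every $p$ is generic, by the Borel–Cantelli lemma.

### 2.2 Problem Definition

**Definition 2 ([1]).** A $k$-binning cuts the sorted tuples into nonempty consecutive buckets $B_1,\dots,B_k$. It is *$\varepsilon$-biased* if the ratio of each group in each bucket is within $\varepsilon$ of its ratio in the dataset. Its *price of fairness* is
$$\mathrm{PoF}=\frac1k\sum_j\Big|1-\frac{|B_j|}{n/k}\Big|=2-\frac2n\sum_j\min\big(|B_j|,\,n/k\big)\in[0,2).\tag{1}$$

Let $K$ be the largest number of buckets in an $\varepsilon$-biased binning. Merging adjacent buckets preserves the bias bound [1], so an $\varepsilon$-biased $k$-binning exists exactly when $k\le K$.

**Theorem 1 (Existence).** *Let $p$ be rational or generic, and let $F$ be as in Table 1. For every regular population, $K\le Cn\varepsilon^2F$ whp. For every near-fair population, $K\ge cn\varepsilon^2F$ whp. For $\ell=3$, the $O(\cdot)$ terms in the two bounds may differ.*

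**Theorem 2 (Price).** *Let $p$ be arbitrary, and put $\theta=n\varepsilon^2/k$.*

*(a) For every near-fair population, with probability at least $1-Ce^{-c\theta}$, some $\varepsilon$-biased $k$-binning has $\mathrm{PoF}\le Ce^{-c\theta}+2k/n$.*

*(b) For every regular population, whp every $\varepsilon$-biased $k$-binning has $\mathrm{PoF}\ge2-C\sqrt\theta$.*

### 2.3 Binnings as Chains

Let $g_i$ be the group of the $i$-th tuple in sorted order, and let $\mathbf e_1,\dots,\mathbf e_\ell$ be the unit vectors. The walk $S_t=\sum_{i\le t}(\mathbf e_{g_i}-p)$ lies in the sum-zero hyperplane $H$, of dimension $d=\ell-1$. We write $Q(z,r)$ for the closed ball of radius $r$ around $z$ in $H$.

**Definition 3.** A *$\delta$-chain* is a set of times any two of which satisfy $\|S_t-S_s\|\le\delta|t-s|$. Its *gaps* are the intervals between consecutive members. A set of times is *$h$-separated* if its members are at least $h$ apart.

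It suffices to check the chain condition on consecutive members. By Hoeffding's inequality, $\|S_n\|\le\varepsilon n/4$ except with probability $Ce^{-cn\varepsilon^2}$. On this event:

- the boundaries of every $\varepsilon$-biased binning form a $2\varepsilon$-chain;
- every $\frac34\varepsilon$-chain containing $0$ and $n$ defines an $\varepsilon$-biased binning.

From now on we condition on the attribute values, so that the $g_i$ are independent with laws $\pi_i$. The *fair walk*, with law $P_0$, has all $\pi_i=p$.

**Scales.** We take $\delta=2^{-A}$ for a large integer $A$, and put
$$N=\delta^{-2},\qquad r_v=2^{A-v}.$$
Let $Z_h(T)$ be the largest size of an $h$-separated $\delta$-chain in $[0,T]$. A *$v$-cell* is a half-open dyadic subinterval of $[0,N)$ of length $N2^{-v}$. The positions of a $\delta$-chain during one $v$-cell are within $r_v$ of each other.

**Standard estimates.** We use four facts about the fair walk.

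**(W1)** By Stirling's formula, $S_t$ equals any given $z\in H\cap(\mathbb Z^\ell-tp)$ with probability at most $Ct^{-d/2}$. Hence $P_0(S_t\in Q(z,r))\le C(r/\sqrt t)^d$ for all $z\in H$ and $r\ge1$. Both bounds are attained up to constants when $r,\|z\|=O(\sqrt t)$ and $t$ is large.

**(W2)** By Hoeffding's maximal inequality, $\max_{s\le t}\|S_s-\mathbb ES_s\|>y$ has probability at most $Ce^{-cy^2/t}$. This holds for arbitrary $\pi_i$.

**(W3)** If $P_0(Z_h(T)\ge m)\le\eta$, then $P_0(Z_h(T)\ge im)\le\eta^i$. To see this, restart the walk when $m$ points have first been collected, as in [3]. The same argument applies to the largest number of $h$-separated visits to a ball within $T$ steps. In particular, if that number has mean at most $m\ge1$ from every starting point, it reaches $i\lceil2m\rceil$ with probability at most $2^{-i}$.

**(W4)** For $d\ge3$ and $r,T\ge1$, the probability of visiting $Q(z,2r)$ at some time $t\ge T$ is at most $C(r/\sqrt T)^{d-2}$. Indeed, by (W1), the expected number of visits to $Q(z,1)$ from time $T$ on is at most $CT^{1-d/2}$. A visit to $Q(z,2r)$ is followed by at least $cr^{2-d}$ such visits on average.

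By (W2), the fair walk stays in a ball of radius $C\sqrt N$ for $2N$ steps with probability at least $0.99$. We fix an $r_v$-net $\mathcal N_v$ of this ball, of size at most $C2^{dv}$. Arguments that use these nets take place on this event.

We also use the following elementary fact.

**(R)** Let $\rho>1$, and suppose that $v_{i+1}=(v_i/\rho)(1+O(1/\log^2v_i))$ while $v_i$ exceeds a large constant. Then $v_i=\Theta(v_0\rho^{-i})$ in this range, because the sequence decreases geometrically and the relative errors are summable. If only the upper bound on $v_{i+1}$ is assumed, then $v_i=O(v_0\rho^{-i})$.

## 3 From One Block to the Dataset

This section reduces the problem to $N$ steps of the fair walk.

**Lemma 3.** *Let $\delta\in[2\varepsilon,4\varepsilon)$ and suppose that $P_0(Z_h(N)\ge m)\le1/2$ for an integer $m$. For a regular population, whp every $h$-separated $\delta$-chain in $[0,n]$ has at most $Cmn\varepsilon^2$ points.*

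*Proof.* First suppose that all labels have a common law $q$, and put $\mu=\|q-p\|$. We claim that
$$P_q(Z_h(N)\ge2im)\le C2^{-i}\qquad(i\ge1).\tag2$$
If $\mu\le2\delta$, the likelihood ratio $dP_q/dP_0$ on $N$ steps has second moment at most $(1+C\delta^2)^N\le C$. Then (2) follows from (W3) and Cauchy–Schwarz.

Suppose that $\mu>2\delta$. For $T\le N$, the block contains $\lfloor N/T\rfloor$ independent pieces of length $T$. Since $P_0(Z_h(N)\ge im)\le2^{-i}$, it follows that $P_0(Z_h(T)\ge im)\le2^{2-i}T/N$. By (W3),
$$P_0(Z_h(T)\ge2im)\le(2^{2-i}T/N)^2.\tag3$$
Cut the block into windows of length $w$, a power of two in $[\mu^{-2},2\mu^{-2})$. Fix $j$ consecutive windows. Let $E$ be the event that an $h$-separated chain of $2im$ points starts in the first and ends in the last.

The labels spanned by such a chain number $\tau\in[(j-2)w,N]$, and their empirical law $p'$ satisfies $\|p'-p\|\le\delta$. By Pinsker's inequality, their likelihood ratio is
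$$\exp\big(\tau\,\mathrm{KL}(p'\|p)-\tau\,\mathrm{KL}(p'\|q)\big)\le\exp(C\delta^2\tau-c\mu^2\tau)\le Ce^{-cj}.$$
The other labels in the $j$ windows form a prefix of the first window and a suffix of the last. By Doob's inequality, the largest likelihood ratio of a prefix has $P_0$-fourth moment at most $C(1+C\mu^2)^w\le C$. The same holds for suffixes. Hölder's inequality and (3) give
$$P_q(E)\le Ce^{-cj}P_0(E)^{1/2}\le Ce^{-cj}\,2^{-i}jw/N.$$
Summing over $j$ and the $N/w$ starting windows proves (2).

Now cut the sorted dataset into $O(n\varepsilon^2)$ pieces of length at most $N$, on each of which all $\pi_i$ are within $\varepsilon$ of one of them, say $q$. The likelihood ratio of a piece with respect to $P_q$ has bounded second moment. Hence its longest $h$-separated chain reaches $2im$ points with probability at most $C2^{-i/2}$. These lengths are independent, with mean $O(m)$ and variance $O(m^2)$. Chebyshev's inequality completes the proof. ∎

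Call a time $s$ *$T$-aligned* if $\|S_t-S_s\|\le\frac23\varepsilon|t-s|$ for all $t\in[0,n]$ with $|t-s|\ge T$. In a near-fair population, the drift is at most $\varepsilon/2$ per step. Summing (W2) over dyadic distances gives
$$P(s\text{ is not }T\text{-aligned})\le Ce^{-c\varepsilon^2T}.\tag4$$

**Lemma 4.** *Let $\delta\in(\varepsilon/4,\varepsilon/2]$ and suppose that $P_0(Z_1(N)\ge m)\ge c_0$ for a constant $c_0>0$. For a near-fair population, $K\ge cmn\varepsilon^2$ whp.*

*Proof.* For a large integer constant $M$, consider the blocks $[s_i,s_i+N]$ with $s_i=iMN$ and $1\le i\le J=\lfloor n/(MN)\rfloor-1$. Call a block *rich* if it contains a $\delta$-chain of $m$ points and the walk stays within $D\sqrt N$ of $S_{s_i}$ during it. For a large constant $D$, this has $P_0$-probability at least $c_0/2$. On one block, $dP_0/dP$ has bounded second moment. Thus the blocks are rich independently, each with probability at least a constant $c_1>0$ that does not depend on $M$.

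Choose $M$ so that the bound (4) for $T=MN$ is below $c_1/4$. Then whp at most $c_1J/3$ of the $s_i$ fail to be $MN$-aligned. Indeed, violations at distance above $\sqrt J\,MN$ have total probability $o(1)$. The event that $s_i$ has a shorter violation is independent of all but $O(\sqrt J)$ of the others, so Chebyshev's inequality applies.

Whp, therefore, at least $c_1J/2$ blocks are rich and have an aligned start. Take times $t<t'$ in two such blocks whose starts are $\Delta\ge MN$ apart. Since $\sqrt N\le\varepsilon N/2$, for large $M$ we have
$$\|S_{t'}-S_t\|\le\tfrac23\varepsilon\Delta+D\varepsilon N\le\tfrac34\varepsilon(\Delta-N)\le\tfrac34\varepsilon(t'-t).$$
The same estimate holds when $t=0$ or $t'=n$. So the chains in these blocks, together with $0$ and $n$, form a $\frac34\varepsilon$-chain. ∎

In Sections 4 and 5 the walk is fair, and "chain" means $\delta$-chain.

## 4 Three or More Groups

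Define
$$G_3=A^{\log3},\quad G_4=A,\quad G_5=A^{1/2},\quad G_6=2^{\log^*A},\quad G_d=1\ \ (d\ge7).$$

### 4.1 Step 1: Building long chains

**Lemma 5.** *Each of the following holds with probability at least $1/2$.*

- *For $d=2$, $\log Z_1(N)\ge\frac12\log^2A-C\log A\log\log A$.*
- *For $d\ge3$, $Z_1(N)\ge cG_d$.*
- *For $d\ge3$ and rational $p$, $Z_1(N)\ge cAG_d$.*

*Proof.* Let $m_v$ be the largest $m$ with $P(Z_1(r_v^2)\ge m)\ge1/2$. It is nonincreasing in $v$, and we need a lower bound on $m_0$.

*The base case.* Always $m_{\lfloor A/2\rfloor}\ge1$. For rational $p$, fix a word of labels with ratios exactly $p$, and repeat it $\lceil cA\rceil$ times. The resulting string contains a chain of at least $cA$ points, and for small $c$ it has probability at least $2^{-A/2}$. A stretch of $2^A$ steps offers $\Omega(2^A/A)$ independent chances to see it. Hence $m_{\lfloor A/2\rfloor}\ge cA$. This settles $d\ge7$.

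*Joining chains.* Fix a large $v\le A$. Put $r=r_v$, $R=M2^v$ and $\tau=Rr^2=MN2^{-v}$. A stretch of $r^2$ steps is *good* if it contains a chain of $m_v$ points and stays within $Dr$ of its initial position. For a large constant $D$, this has probability at least $1/4$. Since $\delta\tau=Mr$, we can choose the integer constant $M$ so that
$$(2D+2)r\le\delta(\tau-r^2).$$
If two good stretches start at least $\tau$ steps apart, at positions within $2r$ of each other, then the union of their chains is a chain.

*The case $d=2$.* Let $z$ be the initial position. From within distance $(D+1)r$ of $z$, the walk visits $Q(z,r)$ between $\tau$ and $2\tau$ steps later with probability at least $c/v$. Indeed, by (W1), the expected number of such visits is at least $cr^2$, and it is at most $Cr^2\log R$ given that there is one.

Alternate good stretches with such returns. This produces a chain of $jm_v$ points within $3j\tau$ steps, with probability at least $(c/v)^j$. Take
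$$j=\lfloor v/\log^3v\rfloor,\qquad u=\lfloor v/2-v/\log^2v\rfloor.$$
In $r_u^2$ steps we can make $\lfloor2^{v-2u}/(3jM)\rfloor\ge(v/c)^j$ independent attempts. Thus $m_u\ge jm_v$. Iterate from $v_0=\lfloor A/2\rfloor$. By (R), $v_i=\Theta(A2^{-i})$ for $\log A-O(1)$ rounds. Multiplying the factors $\lfloor v_i/\log^3v_i\rfloor$ gives the claim.

*Trials for $3\le d\le6$.* Let $j=3$ if $d=3$, and $j=2$ otherwise. A *trial of level $v$* lasts $2j\tau$ steps and has the windows $[(2i-2)\tau,(2i-1)\tau)$ for $1\le i\le j$. Consider the $R^j$ tuples $s$ in which $s_i$ is a multiple of $r^2$ in window $i$. Let $Y$ count the tuples with $\|S_{s_{i+1}}-S_{s_i}\|\le r$ for all $i<j$. Let $X$ count those for which, in addition, every $s_i$ starts a good stretch. The trial *succeeds* if $X>0$, in which case it contains a chain of $jm_v$ points.

Put $\mu=R^{j-d(j-1)/2}$. Exposing the walk in order and using (W1) gives $c\mu\le\mathbb EX\le\mathbb EY\le C\mu$.

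For two tuples $s,s'$, put $y_i=1+|s_i-s_i'|/r^2$. If $Y$ counts both, then the independent vectors $S_{s_i'}-S_{s_i}$ are within $4r$ of each other. Condition on the vector whose index $i_0$ minimizes $y_i$. By (W1), this event has probability at most $C\prod_{i\ne i_0}y_i^{-d/2}$. Given all steps inside the windows, $s$ is counted with probability at most $CR^{-d(j-1)/2}$. Hence
$$\mathbb EX^2\le\mathbb EY^2\le C\mu\sum_{y=1}^Ry^{-(j-1)(d-2)/2}.$$
The success probability is at least $(\mathbb EX)^2/\mathbb EX^2$. This is at least $c/v$ for $d=3,4$, at least $c2^{-v/2}$ for $d=5$, and at least $c2^{-v}$ for $d=6$.

*The cases $d=3,4,5$.* A stretch of $r_u^2$ steps holds $\lfloor c2^{v-2u}\rfloor$ independent trials. Therefore:

- for $d=3$, $m_u\ge3m_v$ whenever $2u\le v-\log v-C$;
- for $d=4$, $m_u\ge2m_v$ under the same condition;
- for $d=5$, $m_u\ge2m_v$ whenever $4u\le v-C$.

By (R), the first two recursions can be applied $\log A-O(1)$ times and the third $\frac12\log A-O(1)$ times. In each case $m_0\ge cG_d\,m_{\lfloor A/2\rfloor}$.

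*The case $d=6$.* Here we combine many levels. For each multiple $w$ of $4$ in $[v/2,v]$, pack $[0,N/v]$ with $\Theta(2^w/v)$ disjoint trials of level $w$. Each succeeds with probability $\Theta(2^{-w})$, so the total number of successes has mean $\Theta(1)$.

Trials of the same level are independent. For levels $w<w'$, condition on all steps of the shorter trial. At least half of the steps between the two windows of the longer trial remain unexposed. By (W1), the longer trial then succeeds with probability at most $C2^{-w}$. So the number of successes has bounded second moment, and with probability at least $c$ the interval $[0,N/v]$ contains a chain of $2m_v$ points.

Independent repetition gives $m_u\ge2m_v$ whenever $v\ge C4^u$. For large $u$, this holds if $3v\ge2^{3u}$. We can therefore double $\log^*A-O(1)$ times. ∎

### 4.2 Step 2: An inequality for all chains

For a chain in $[0,N]$, a member $t$, and a gap $e$, let $t_e$ be the endpoint of $e$ farther from $t$. Define
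$$a(e)=\log\frac N{|e|},\qquad b_t(e)=\log\frac N{|t-t_e|}.$$
We call $a(e)$ the *level* of $e$.

**Lemma 6.** *Let $d\ge3$. There is a constant $C_1$ such that the following holds with probability at least $0.9$. For every chain in $[0,N]$, every member $t$, every real $u\in[2,A]$, and every set $E$ of gaps,*
$$(d-2)\sum_{e\in E}\Big(\min\big(u,b_t(e)\big)-\frac{a(e)}2\Big)\le2u+C_1(|E|+1)\log u.\tag5$$

*Proof.* Chains depend only on increments, so we may start the walk from the origin at time $-N$. After adjusting $C_1$, it suffices to treat integer $u$. We may also assume that every summand is positive, so that $a(e)<2u$.

Suppose that (5) fails, and let $j=|E|$. List $t$ and the times $t_e$, $e\in E$, as $s_0<\dots<s_j$. Put $b_i=u$ if $s_i=t$, and $b_i=\lfloor\min(u,b_t(e))\rfloor$ if $s_i=t_e$. Each interval $[s_{i-1},s_i]$ contains exactly one gap of $E$. Let $a_i$ be its level rounded up. Put $s_{-1}=-N$ and $a_0=0$. Choose $z\in\mathcal N_u$ within $r_u$ of $S_t$. The chain condition gives
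$$S_{s_i}\in Q(z,2r_{b_i}),\qquad s_i-s_{i-1}\ge N2^{-a_i}\qquad(0\le i\le j).\tag6$$

Now fix $z$ and the integers $a_i,b_i$. Put $\sigma_{-1}=-N$, and let $\sigma_i$ be the first visit to $Q(z,2r_{b_i})$ at or after time $\sigma_{i-1}+N2^{-a_i}$. If any times satisfy (6), then all $\sigma_i$ are finite. By (W4) and the strong Markov property, this has probability at most
$$C^{j+1}2^{-(d-2)\sum_i(b_i-a_i/2)}\le2^{-du}\,(Cu^{-C_1})^{j+1}.$$
The inequality uses the failure of (5) and the additional term $b_i=u$ contributed by $t$. There are at most $C2^{du}(2u+1)^{2j+2}$ choices of $z$ and the $a_i,b_i$. For large $C_1$, the sum over all choices, all $j\ge1$ and all $u\ge2$ is below $0.01$. ∎

### 4.3 Step 3: Counting the boundaries

**Lemma 7.** *Let $d\ge3$. With probability at least $1/2$, $Z_1(N)\le CAG_d$. If $p$ is generic, the bound improves to $CG_d$.*

*Proof.* Assume (5). We first show that every $(1/\delta)$-separated chain $\Gamma\subseteq[0,N]$ has at most $CG_d$ points. All gaps of $\Gamma$ have level at most $A$.

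*Clusters.* For real $v\ge0$, a *$v$-cluster* is a maximal run of consecutive members whose gaps have level greater than $v$. There are at most $2^v+1$ such clusters, and for $v\ge A$ they are singletons.

Let $v_0$ be a large constant and $v_0\le v\le A$. Then every $v$-cluster spans at most $10h$ steps, where $h=N2^{-v}$. Otherwise, greedy selection gives a subchain with five gaps, each of length in $[h,2h)$. Applying (5) to its first point with $u=v$ gives $5(v/2-4)\le2v+6C_1\log v$, which is false. Consequently,
$$b_t(e)\ge v-4\quad\text{whenever $e$ lies inside the $v$-cluster of $t$.}\tag7$$

*The case $d\ge4$.* There are $O(1)$ clusters at level $v_0$, so it suffices to bound one of them. Split it at a longest gap, keep the part with more points, and repeat until a single point $t$ remains. If this takes $j$ splits, the cluster has at most $2^j$ points.

The splitting gaps $e_1,\dots,e_j$ have levels $v_0<a_1\le\dots\le a_j\le A$. Letting $v\uparrow a_i$ in (7) gives $b_t(e_i)\ge a_i-4$. Put $\beta=(d-2)/2\ge1$. For any $I\subseteq\{1,\dots,i\}$, inequality (5) with $u=a_i$ yields
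$$\beta\sum_{i'\in I}a_{i'}\le2a_i+C(|I|+1)\log a_i.$$
Taking the last five indices shows that $a_i>2a_{i-4}$ for $i\ge5$. Hence $i\le C\log a_i$. Taking all indices and writing $x_i=a_1+\dots+a_i$, we obtain
$$\beta x_i\le2a_i+C\log^2a_i.\tag8$$

- If $d\ge7$, then $\beta>2$, and (8) is impossible for $a_i>v_0$. Thus $j=0$.
- If $d=6$, then $a_{i-1}\le C\log^2a_i$. Hence $a_{i-1}^{1/3}\le\log(a_i^{1/3})$, and $j\le\log^*A+O(1)$.
- If $d=4$ or $5$, then $x_{i-1}\le(1-\beta/2)x_i+C\log^2x_i$ and $x_j\le CA$. The coefficient is $1/2$ or $1/4$, respectively. By (R), $j\le\log A+O(1)$ or $j\le\frac12\log A+O(1)$.

In all cases $2^j\le CG_d$.

*The case $d=3$.* We show that a cluster splits into at most three parts on average when its level doubles. Put $\psi(y)=y+\sqrt y$, define $Y$ by $\psi(Y)=A$, and let $y_0\ge v_0$ be a large constant. Let $J_t(y)$ be the number of $\psi(2y)$-clusters inside the $\psi(y)$-cluster of $t$. Thus $J_t(y)-1$ counts the gaps inside that cluster with $a(e)\le\psi(2y)$.

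Fix $w\in[y_0^2,Y]$ and put $u=\psi(w)$. Note that $\psi(2y)/2\le\psi(y)-\sqrt y/4$. By (7), a gap $e$ is counted at $y\in[\sqrt w,w]$ only if
$$a(e)/2+w^{1/4}/4\le\psi(y)\le\min(u,b_t(e))+4.$$
We have $\psi'\ge1$ and $w^{1/4}/4\ge4+C_1\log u$. So if $e$ is counted at all, the set of such $y$ has measure at most $\min(u,b_t(e))-a(e)/2-C_1\log u$. Summing over these gaps and using (5),
$$\int_{\sqrt w}^w(J_t(y)-1)\,dy\le2u+C_1\log u\le2w+3\sqrt w.$$
Apply this to $w,\sqrt w,w^{1/4},\dots$, and note that $J_t$ is bounded on $[y_0,y_0^2]$. We get
$$\int_{y_0}^w(J_t(y)-3)\,dy\le C\sqrt w\qquad(y_0\le w\le Y).$$
Integration by parts then gives
$$\int_{y_0}^Y(J_t(y)-3)\,\frac{dy}y\le C.\tag9$$

Choose $t$ uniformly from $\Gamma$. Let $\mathrm{Ent}(y)$ be the entropy, in nats, of the $\psi(y)$-cluster containing $t$. By the chain rule for entropy and the concavity of the logarithm,
$$\mathrm{Ent}(2y)-\mathrm{Ent}(y)\le\mathbb E_t\ln J_t(y)\le\ln3+\tfrac13\,\mathbb E_t\big(J_t(y)-3\big).$$
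Integrate against $dy/y$ over $[y_0,Y]$. The left side telescopes to
$$\int_Y^{2Y}\mathrm{Ent}(y)\frac{dy}y-\int_{y_0}^{2y_0}\mathrm{Ent}(y)\frac{dy}y\ge\ln2\cdot\ln|\Gamma|-C.$$
By (9), the right side is at most $\ln3\cdot\ln A+C$. Hence $|\Gamma|\le CA^{\log3}$.

*Short gaps.* By greedy selection, every chain is now covered by $CG_d$ half-open intervals of length $1/\delta$. During each of them, the positions of the chain lie in $Q(z,2)$ for some $z\in\mathcal N_A$. The number of visits to such a ball has bounded mean from any start. By (W3) and a union bound, with probability at least $0.99$ none of these balls is visited more than $CA$ times. This gives $Z_1(N)\le CAG_d$.

Now let $p$ be generic. A gap of length $s$ requires $\operatorname{dist}(sp_1,\mathbb Z)\le\delta s$, and hence
$$s\ge c\delta^{-2/5}.\tag{10}$$
By (W1), $\sum_{1\le s<1/\delta}P(\|S_s\|\le\delta s)\le C\delta^{1/5}$. So the expected number of chains with 11 gaps, all shorter than $1/\delta$, is at most $(N+1)(C\delta^{1/5})^{11}=o(1)$. With probability $1-o(1)$, each covering interval therefore holds at most 11 points. ∎

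**Lemma 8.** *Let $d=2$. With probability at least $1/2$, $\log Z_1(N)\le\frac12\log^2A+C\log A\log\log A$.*

*Proof.* For a large integer $a\le A$, put
$$v=\lceil a/2+a/\log^2a\rceil,\qquad s=2v-a,\qquad h=N2^{-a}=2^sr_v^2.$$
Select $h$-separated visits $\sigma_1<\sigma_2<\cdots$ to $Q(z,2r_v)$ greedily in $[0,N]$. By (W1), each is followed within $h$ steps by at least $cs$ visits to $Q(z,1)$ on average. The expected number of visits to $Q(z,1)$ in $[\sigma_1+h,\sigma_1+2N]$ is at most $Cv$. Hence the number of selected visits has mean at most $Cv/s$, from any start.

By (W3) and a union bound, with probability at least $0.9$ this number is at most $Cv^2/s\le Ca\log^2a$, simultaneously for all such $a$ and all $z\in\mathcal N_v$. Let $\nu_a$ be the number of $a$-cells that a given chain meets. Its positions in one $v$-cell lie in one ball $Q(z,2r_v)$, so
$$\nu_a\le Ca\log^2a\cdot\nu_v.$$
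Iterating from $a=A$ and using (R) gives $\log\nu_A\le\frac12\log^2A+C\log A\log\log A$.

Finally, the number of visits to a ball $Q(z,2)$ has mean $O(A)$. By (W3) and a union bound over $\mathcal N_A$, with probability at least $0.9$ no chain has more than $CA^2$ points in one $A$-cell. ∎

## 5 Two Groups

For $d=1$ we identify $S_t$ with its first coordinate. The steps $\xi_{t+1}=S_{t+1}-S_t$ have absolute value in $[p_*,1]$.

### 5.1 Step 1: Counting occupied cells

**Lemma 9.** *Let $d=1$ and let $p$ be arbitrary. With probability at least $0.9$, every chain meets at most $C2^{a/2}$ of the $a$-cells, for all integers $0\le a\le2A$.*

*Proof.* Let $\varphi$ be a convex function with $\varphi'(y)=\max(-4,\min(4,y))$. For a time interval $I$, define a local time in the manner of Tanaka's formula:
$$L(I,z)=\sum_{t\in I}\big[\varphi(S_{t+1}-z)-\varphi(S_t-z)-\varphi'(S_t-z)\xi_{t+1}\big].$$
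Every summand is nonnegative, and is at least $p_*^2/2$ when $|S_t-z|\le1$. For large $C$, each of the following statements holds with probability at least $0.99$, simultaneously for all integers $0\le v\le A$, all $v$-cells $I$, and all $z\in\mathcal N_v$.

*(i) If $v=0$, then $L(I,z)\le C\sqrt N$.* This follows from $\mathbb EL(I,z)\le4\,\mathbb E|S_N|$ and $|\mathcal N_0|=O(1)$.

*(ii) If $v\ge1$, $z'\in\mathcal N_{v-1}$ and $|z-z'|\le5r_v$, then $|L(I,z)-L(I,z')|\le C\sqrt N\,2^{-0.7v}$.* The difference is a boundary term of size $O(r_v)$ plus a martingale. The martingale's increments are bounded, and they vanish unless $|S_t-z|\le9r_v$. By (W1), the number of such times has mean at most $Cr_v\sqrt{|I|}$ from any start, and (W3) bounds its moments. By Burkholder's inequality, the $L^{100}$ norm of the difference is at most
$$C\big(r_v\sqrt{|I|}\big)^{1/2}=C\sqrt N\,2^{-3v/4}.$$
Apply Markov's inequality, and sum over the $O(4^v)$ triples $(I,z,z')$ and over $v$.

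*(iii) At most $CL(I,z)/r_v+C(v+1)$ of the $2v$-cells in $I$ contain a visit to $Q(z,2r_v)$.* These cells have length $r_v^2$. Up to a constant factor, it therefore suffices to count greedily selected $C_0r_v^2$-separated visits, for a large integer constant $C_0$. In the $C_0r_v^2$ steps from each selected visit, the number of visits to $Q(z,1)$ has mean at least $cr_v$ and second moment at most $Cr_v^2$, by (W1). So, with conditional probability at least $c$, the local time gains at least $cr_v$. Continue the selection beyond $I$. The probability that fewer than $cj/2$ of the first $j$ selected visits give such a gain is at most $e^{-c'j}$. All but the last visit selected in $I$ collect their gain within $I$. Sum over $j\ge C(v+1)$, over the $O(4^v)$ pairs $(I,z)$, and over $v$.

Now fix a chain, and let $\nu_v$ be the number of $v$-cells it meets. For each such cell $I$, choose $z_I\in\mathcal N_v$ within $r_v$ of one of the chain's positions in $I$. Put $\Phi_v=\sum_IL(I,z_I)$. If $I'$ is the parent cell of $I$, then $|z_I-z_{I'}|\le5r_v$. Since $L$ is nonnegative and additive in $I$, (ii) gives
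$$\Phi_v\le\Phi_{v-1}+C\nu_v\sqrt N\,2^{-0.7v}.$$
Combining this with (i) and (iii),
$$\nu_{2v}\le C2^v\Big(1+\sum_{w\le v}\nu_w2^{-0.7w}\Big)+C(v+1)\nu_v.$$
Substituting $\nu_w\le2^w$ gives $\nu_a\le C2^{0.65a}$ for all $a\le2A$. Substituting this improved bound gives $\nu_{2v}\le C2^v$. Odd levels follow because $\nu_a$ is nondecreasing. ∎

### 5.2 Step 2: The effect of the proportions

**Lemma 10.** *Let $d=1$. Put $f=\delta^{-1}$ for rational $p$, and $f=\delta^{-2/3}$ for generic $p$. Then $P(Z_1(N)\ge cf)\ge c$ and $P(Z_1(N)\le Cf)\ge1/2$.*

*Proof.* *Rational $p$.* The upper bound is Lemma 9 with $a=2A$. For the lower bound, the visits to $0$ form a chain. By (W1), their number has mean $\Theta(\sqrt N)$ and second moment $O(N)$. Apply the Paley–Zygmund inequality.

*Generic $p$.* We use the following discrepancy theorem [8, Ch. 2, Thm. 3.2]. If $\operatorname{dist}(t\alpha,\mathbb Z)\ge ct^{-\eta}$ for all $t\ge1$, then the first $T$ multiples of $\alpha$ have discrepancy $O(T^{-1/\eta+\gamma})$ modulo one, for every $\gamma>0$. Thus an arc of length $\rho$ contains $\rho T+O(T^{2/5})$ of the points $tp_1\bmod1$ with $t\le T$. Note that $S_t\equiv-tp_1\pmod1$.

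*Lower bound.* Put $\rho=\delta^{1/3}$ and $h=2\rho/\delta$. Any $h$-separated set of visits to $[-\rho,\rho]$ is a chain. By (W1) and the discrepancy bound, the number $V$ of visits up to time $N$ has mean at least $c\rho\sqrt N=cf$. Summing over dyadic ranges of time, the expected number of visits in $T$ steps is at most $C(1+\rho\sqrt T)$, from any start. Hence $\mathbb EV^2\le Cf^2$. Also, each visit is followed on average by $O(1)$ visits within $h$ steps. So the greedy $h$-separated subset has mean size at least $cf$, and Paley–Zygmund applies again.

*Upper bound.* By (W1) and the discrepancy bound,
$$\sum_{s\le t<2s}P(|S_t|\le\delta t)\le C(\delta s^{3/2}+s^{-1/10}).$$
By (10), the sum vanishes for $s<c\delta^{-2/5}$. Choose a power of two $T$ of order $\delta^{-2/3}$, with a sufficiently small constant, and put $\omega(t)=\min(1,T^2/t^2)$. Then
$$\sum_{t\ge1}\omega(t)P(|S_t|\le\delta t)\le C\delta T^{3/2}+o(1)\le1/4.$$
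Give each chain the weight $\prod_e2\omega(|e|)$, where $e$ ranges over its gaps. By independence of increments, the total weight of the nonempty chains in $[0,N]$ has mean at most $2(N+1)$. With probability at least $0.9$, no chain has weight above $20(N+1)$. Taking logarithms, the number of gaps in any chain is then at most
$$O(A)+2\sum_e\max\big(0,\log(|e|/T)\big)\le O(A)+2\sum_{i\ge0}\#\{e:|e|\ge2^iT\}.$$
Gaps of length at least $2^iT$ start in distinct cells of that length. By Lemma 9, there are at most $C\sqrt{N/(2^iT)}$ of them. The total is $O(\sqrt{N/T})=O(f)$. ∎

*Proof of Theorem 1.* For the upper bounds, apply Lemma 3 with $h=1$ to Lemmas 7, 8 and 10. For the lower bounds, apply Lemma 4 to Lemmas 5 and 10. In both cases $\delta=\Theta(\varepsilon)$ and $A=\Lambda+O(1)$, which gives the entries of Table 1. ∎

## 6 The Price of Fairness

*Proof of Theorem 2.* (a) We may assume that $\theta$ is large. Consider the times $y_i=\lfloor in/(2k)\rfloor$ for $0<i<2k$. Let $b$ be the number that are not $n/(4k)$-aligned. By (4) and Markov's inequality, $b\le ke^{-c\theta}\le k/2$ with probability at least $1-Ce^{-c\theta}$.

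Start from the equal-size binning, whose boundaries are the $y_i$ with $i$ even. Replace each boundary that is not aligned by a distinct aligned $y_i$ with $i$ odd. At least $k-b\ge b$ of these are available. Together with $0$ and $n$, the new boundaries form a $\frac23\varepsilon$-chain, so they define an $\varepsilon$-biased $k$-binning. At least $k-3b$ of the original buckets are unchanged, and each has size at least $n/k-1$. By (1), $\mathrm{PoF}\le6b/k+2k/n$.

(b) We may assume that $\theta\le1/16$ and $k\le n$. Take $\delta\in[2\varepsilon,4\varepsilon)$ and $h=n/k$, so that $1\le h\le N$. The first coordinate of the fair walk is a fair walk for two groups. Lemma 9 therefore gives $P_0(Z_h(N)\ge C\sqrt{N/h})\le1/2$ in every dimension. By Lemma 3, whp every $h$-separated $\delta$-chain in the dataset has at most $Cn\varepsilon^2/\sqrt\theta$ points.

Given an $\varepsilon$-biased binning, select an $h$-separated subset of its boundaries greedily from $0$. View the buckets as intervals of $[0,n]$. The initial segment of $B_j$ of length $\min(|B_j|,h)$ lies within distance $2h$ after a selected boundary. These segments are disjoint, so
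$$\sum_j\min(|B_j|,h)\le2h\cdot Cn\varepsilon^2/\sqrt\theta=2Cn\sqrt\theta.$$
The claim follows from (1). ∎

## 7 Discussions

### 7.1 Choosing $k$ and $\varepsilon$

In [1], $\varepsilon$ is tuned by searching for the knee of the price curve. For near-fair populations, Theorem 2 locates the transition at $\varepsilon=\Theta(\sqrt{k/n})$, with no factor of $\log k$. Far below this scale, fair binnings may still exist, especially for two groups. By Theorem 2(b), however, almost all of their buckets are much smaller than $n/k$. Feasibility alone is therefore a poor guide to choosing $k$.

### 7.2 Scope and Limitations

The results are asymptotic. We have not optimized constants or run experiments. For three groups, we determine only the leading term of $\log F$. Theorem 1 omits a set of proportions of measure zero.

Our existence results assume a near-fair population, and some such assumption is necessary. For example, let a fixed population have $\pi_1(x)$ equal to two different constants on the two sides of the median. Then, for small $\varepsilon$, no cut of the population is fair. The impossibility results require only regularity.

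## 8 Related Work

**Fair binning.** The problem, the price of fairness and the merging property are due to [1]. Rathod, Chande and Nagda [2] apply the method to mortgage data with seven groups, and report failures to find a binning at small $\varepsilon$. Neither paper bounds $K$ or the optimal price. FairHash [10] and random necklace splitting [11] also divide colored sequences fairly, but they allow reordering or shares made of several intervals.

**Regular restrictions of random paths.** The closest mathematical results concern dimension one. Brownian motion is not Hölder of order above $1/2$ on any set of Hausdorff dimension above $1/2$ [5]; see [6] for Minkowski dimension. Angel, Balka and Peres [3] bound increasing subsequences of an $N$-step walk by $N^{1/2+o(1)}$. The restart argument (W3) and the counting of visits at several scales follow their approach. Bass and Burdzy [4] prove that Brownian local time is bounded uniformly over curves of Hölder norm at most one, for any order above $1/2$. Lemma 9 is a discrete counterpart of the Lipschitz case, and the rational two-group entry of Table 1 is what their theorem suggests. We know of no earlier form of the other entries. Lipschitz curves through independent uniform points are studied in [9].

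**Self-intersections.** The trials in Lemma 5 use the classical second-moment method for intersections of walks. The factor $\Lambda$ for rational proportions reflects the logarithmic maximum multiplicity of a transient walk. For intersections and multiplicities of walks, see Erdős and Taylor [7]. The nested construction and its matching upper bounds are, to our knowledge, new.

## 9 Conclusion

We determined how many $\varepsilon$-biased buckets a sample from a near-fair population admits, up to constants for every $\ell\ne3$, and showed that no regular population does better. For generic proportions, choosing boundaries from the data beats the central limit prediction by an unbounded factor exactly when there are at most seven groups. For every number of groups, going far beyond $n\varepsilon^2$ buckets costs almost the maximum price of fairness.
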